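\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ci}{\perp\!\!\!\perp}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\bd}{bd}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Property}{Property}
\newtheorem{Example}{Example}

\title{Causal Information Integration as the Largest Hidden Split Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Information geometric measures of Integrated Information compare a system with a split model, in which no node influences the next state of another node. Langer and Ay introduced the split model $\M_{CII}$, which has one latent common influence. They showed that no chain graph with a richer hidden structure gives a strictly larger model satisfying the Markov condition for split systems. Their proof enumerates the ways in which hidden nodes can be attached to visible ones. We give a short proof that treats all hidden structures and any number of nodes at once, and uses only the definition of factorization over a chain graph. It also yields a stronger conclusion: every such model that satisfies the Markov condition is contained in $\M_{CII}$.
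\end{abstract}

\textit{keywords:} Integrated Information; Causality; Conditional Independence; Chain Graphs; Latent Variables

\section{Introduction}

Integrated Information Theory relates the consciousness of a network to the extent to which its parts interact \cite{Tononi}. In the information geometric approach, which goes back to Ay \cite{Ay}, this interaction is measured by the KL-divergence from a split model. Oizumi et al.~require in Reference \cite{Oizumi} that a split model satisfy a Markov condition, which expresses the absence of influences between different nodes across time.

Langer and Ay ask in addition for a graphical representation. In Reference \cite{LA} they add one latent variable to the graph of the fully split system and obtain the model $\M_{CII}$ of Causal Information Integration. Their Theorem 2.2 states that no other hidden structure leads to a strictly larger model that satisfies the Markov condition. The proof examines five types of hidden connection for each of four kinds of pairs of visible nodes, continues with eight configurations on three nodes, and reduces larger structures to these. It relies on the marginalization algorithm and the c-separation criterion of Reference \cite{Sadeghi}, and on the equivalence between factorization and the global Markov property.

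The closest other results come from quantum foundations, where the Markov condition is a form of no-signalling and the distributions in $\M_{CII}$ are called Bell local. Wood and Spekkens \cite{WS} and, under fewer assumptions, Cavalcanti \cite{Cav} show for two parties that a directed acyclic graph that enforces no-signalling generates only local distributions. J.~C.~Pearl and Cavalcanti extend this to any number of parties in Reference \cite{PC}, assuming no-signalling for every subset of them. These proofs successively exclude classes of graphs, and they do not treat undirected edges.

The purpose of this article is to prove the theorem of Langer and Ay without classifying hidden structures. We construct the latent variable of $\M_{CII}$ directly, as the collection of all the randomness used outside the ancestral set of the present state. Two familiar devices enter. The first is to draw the response of a mechanism to every input in advance, as in Fine \cite{Fine}, Balke and Pearl \cite{BP} and Evans \cite{Evans}. The second is to exhibit a dependence by passing a bit along paths, as in completeness proofs for separation criteria \cite{GP,SB}. We carry out both explicitly, so the proof depends on none of these references.

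The result is stated in Section \ref{SectHidden}. Appendix \ref{AppGraph} contains the graph terminology and Appendix \ref{AppProof} the complete proof.

\subsection{Integrated Information Measures}

Let $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_n)$ describe a system at two consecutive times, and let $I=\{1,\dots,n\}$. Every node has finitely many states $0,1,\dots$, and we make the usual convention that it has at least two. A split model $\M$ is a set of distributions of $(X,Y)$. It assigns to a system $\tilde P$ the value
\[
\Phi_{\M}=\inf_{Q\in\M}D(\tilde P\parallel Q).
\]
The Markov condition mentioned above is the following.

\begin{Property}\label{Markov}
Every $Q\in\M$ satisfies $Y_j\ci X_i\mid X_{I\setminus\{i\}}$ for all $i\neq j$.
\end{Property}

For strictly positive $Q$ this says that $Q(y_j\mid x)$ is unaffected by changing a coordinate $x_i$ with $i\ne j$. Hence it depends on $x$ only through $x_j$, and in particular
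\begin{equation}\label{pair}
Y_j\ci X_i\mid X_j,\qquad i\neq j .
\end{equation}
The set of all strictly positive distributions satisfying the Markov condition is denoted by $\M_{CIS}$. We need two further models.

\begin{Definition}[Stochastic Interaction]
The model $\M_{SI}$ consists of the strictly positive distributions of the form $Q(x)\prod_jQ(y_j\mid x_j)$. Its graph has a line between any two of the $X_i$s and an arrow $X_j\to Y_j$ for every $j$.
\end{Definition}

\begin{Definition}[Causal Information Integration]
The model $\M_{CII}$ is the closure of the set of distributions
\begin{equation}\label{CII}
Q(x,y)=Q(x)\sum_{w}Q(w)\prod_{j=1}^nQ(y_j\mid x_j,w),
\end{equation}
where $w$ ranges over a finite set of any size and all factors are strictly positive.
\end{Definition}

A distribution of the form (\ref{CII}) belongs to $\M_{CII}$ even if some factors have zeros, since we can mix each factor with an arbitrarily small amount of the uniform distribution.

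\section{Hidden Structures}\label{SectHidden}

We now replace the single latent variable in (\ref{CII}) by an arbitrary hidden structure.

\subsection{Definition}

\begin{Definition}[Marginalized Model]
A \emph{hidden extension} is a finite chain graph $G$ that contains the graph of $\M_{SI}$, together with state spaces for its additional nodes. Its model $\M(G)$ consists of the $(X,Y)$-marginals of the strictly positive distributions that factorize according to $G$.
\end{Definition}

Hidden nodes may be parents, children or neighbours of visible nodes and of each other. The chain mixed graphs in Reference \cite{LA} are the graphs obtained from such $G$ by marginalization, and they represent the models $\M(G)$, see Section \ref{SectCMG}.

\begin{Theorem}\label{main}
Let $G$ be a hidden extension. If $\M(G)$ satisfies Property \ref{Markov}, then
\[
\M(G)\subseteq\M_{CII}.
\]
In particular, no hidden structure added to the graph of $\M_{SI}$ gives a model $\M$ that satisfies Property \ref{Markov} and $\M_{CII}\subsetneq\M$.
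\end{Theorem}

The last sentence is Theorem 2.2 of Reference \cite{LA}. Since $\M_{CII}$ is closed, the inclusion persists if we take the union over all sizes of the hidden state spaces and then the closure.

\subsection{Private and Common Influences}\label{SectSets}

Throughout, a \emph{path} may use lines in either direction but arrows only forwards, and it may consist of a single vertex. Let $T$ be the chain component containing the $X_i$s. For $j\in I$ define
\begin{align*}
A&=\{v:\text{there is a path from $v$ to some $X_i$}\},\\
B_j&=\{v:\text{there is a path from $v$ to $Y_j$ that avoids $X_j$}\},\\
D_j&=\{v:\text{there is a path from $v$ to some $X_i$ that avoids $X_j$}\},
\end{align*}
and $S_j=A\cap B_j$. Thus $A$ is the ancestral set of $X$, and $S_j$ is the part of it that can influence $Y_j$ without passing through $X_j$. Both $S_j$ and $D_j$ are subsets of $A\setminus\{X_j\}$. Prolonging paths backwards shows that the boundaries satisfy
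\begin{equation}\label{boundary}
\bd(A)=\emptyset,\qquad \bd(B_j),\ \bd(D_j),\ \bd(S_j)\subseteq\{X_j\}.
\end{equation}
The Markov condition is used only through the following statement.

\begin{Lemma}\label{sets}
If $\M(G)$ satisfies Property \ref{Markov}, then for every $j\in I$:
\begin{enumerate}
\item[(a)] $S_j\cap D_j=\emptyset$, and $S_j\subseteq D_k$ for all $k\neq j$;
\item[(b)] $S_j\subseteq T$ or $D_j\subseteq T$.
\end{enumerate}
\end{Lemma}

The lemma implies that, given $X$, the $S_j$s are independent and the distribution of $S_j$ depends only on $X_j$. So $S_j$ is private noise of the mechanism $X_j\to Y_j$. All the randomness used outside $A$ is independent of $X$, and it serves as the common influence $W$. These are the two steps of the proof of Theorem \ref{main}. The next example shows that the sets $S_j$ need not be empty.

\begin{Example}
Let $n=2$ and add the hidden structure $X_1\leftarrow H_1\to Y_1\leftarrow H_2\to Y_2$. Then $S_1=\{H_1\}$ and $S_2=\emptyset$. The marginal on $A$ has the form $f(h_1,x_1)g(x_1,x_2)$, so $P(h_1\mid x)=P(h_1\mid x_1)$. Summing over $h_1$ gives (\ref{CII}) with $W=H_2$. Hence this model satisfies Property \ref{Markov}, although the enumeration in Reference \cite{LA} discards it as a violation.
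\end{Example}

\subsection{Relationship to Chain Mixed Graphs}\label{SectCMG}

This section concerns the meaning of the theorem and is not used in its proof. The model corresponding to a chain mixed graph has to be understood as the marginalized model, just as $\M_{CII}$ is. One cannot substitute the set of all positive distributions that obey the independence statements of the graph. For $n=2$ and the chain mixed graph of $\M_{CII}$ itself, that set is $\M_{CIS}$, and it is not contained in $\M_{CII}$. This separation is Conjecture 1 in Reference \cite{LA}. It is an instance of Bell's theorem, as the inequality of Clauser et al.~\cite{CHSH} and a noisy version of the example of Popescu and Rohrlich \cite{PR} show.

\begin{Example}
Let $X_1,X_2,Y_1$ be independent fair bits and let $Y_2=Y_1\oplus X_1X_2\oplus N$, where $N$ is an independent bit with $P(N=1)=1/10$. Each $Y_j$ is uniform given $X$, so $P\in\M_{CIS}$. The event $Y_1\oplus Y_2=X_1X_2$ has probability $9/10$ given any $x$. In (\ref{CII}), on the other hand, $Q(y\mid x)$ is a mixture of deterministic rules $y_j=a_j(x_j)$. No such rule satisfies all four equations $a_1(x_1)\oplus a_2(x_2)=x_1x_2$, since they add up to $0=1$. The conditional probability of the event, averaged over the four values of $x$, is therefore at most $3/4$. By continuity $P\notin\M_{CII}$.
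\end{Example}

If one prefers to compare independence statements on \emph{both} sides, Theorem \ref{main} answers that question as well. By Reference \cite{SB}, every chain graph $G$ admits a strictly positive discrete factorizing distribution whose conditional independences are exactly the separations of $G$. If these imply Property \ref{Markov}, the marginal of that distribution lies in $\M_{CII}$. Hence every separation among visible nodes in the graph of $\M_{CII}$ also holds in $G$.

\section{Discussion}

This article reproves the maximality theorem of Langer and Ay for all hidden extensions and all $n$. Two test distributions replace the enumeration of hidden structures, and no marginalization algorithm, separation criterion or Hammersley--Clifford theorem is needed.

The original statement leaves room for valid models that are incomparable with $\M_{CII}$. Theorem \ref{main} excludes these too. Consequently
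\[
\Phi_{\M_{CII}}\le\Phi_{\M(G)}
\]
whenever $\M(G)$ satisfies the Markov condition. No valid hidden structure explains more of a system than one common exterior influence with sufficiently many states.

\appendix
\section{Graphical Models}\label{AppGraph}

We recall the standard definitions, see Reference \cite{Lauritzen}. Two vertices of a graph are joined by at most one edge, which is a line or an arrow. The ends of a line are \emph{neighbours}. If $u\to v$, then $u$ is a \emph{parent} of $v$ and $v$ is a \emph{child} of $u$. A \emph{path} is a sequence of distinct vertices, each of which is a neighbour or a parent of the next. The graph is a \emph{chain graph} if no path leads from a child back to its parent.

The \emph{chain components} are the connected components that remain when the arrows are deleted. They can be ordered so that all arrows point forwards. We write $\pa(\tau)$ for the set of parents of vertices in a component $\tau$. The \emph{boundary} $\bd(C)$ consists of the vertices outside $C$ that are parents or neighbours of vertices in $C$. We identify vertices with their random variables and write $z_C$ for a joint state of $C$.

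\begin{Definition}
A distribution \emph{factorizes} according to a chain graph if
\[
P(z)=\prod_\tau K_\tau(z_\tau\mid z_{\pa(\tau)}),
\]
where $\tau$ runs through the chain components and each $K_\tau$ is a Markov kernel that is a product of non-negative \emph{potentials}. A potential of $K_\tau$ is a function of a subset of $\tau\cup\pa(\tau)$ in which any two vertices are adjacent or both belong to $\pa(\tau)$.
\end{Definition}

If $\bd(A)=\emptyset$, then $A$ is a union of components, which can be placed first in the order. Summing out the others shows that the marginal on $A$ is the product of the $K_\tau$ with $\tau\subseteq A$.

\section{Proofs}\label{AppProof}

\begin{proof}[Proof of Lemma \ref{sets}]
Relation (\ref{pair}) also holds for factorizing distributions with zeros. Indeed, add $\varepsilon$ to every potential and renormalize each $K_\tau$, which contributes a potential on $\pa(\tau)$. Then let $\varepsilon\to0$ in the polynomial equations that express (\ref{pair}).

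We test (\ref{pair}) on the following distributions. Choose disjoint rooted trees in $G$, each made of paths starting at its root. Give a vertex $v$ the potential
\[
\begin{cases}
\frac12\,\one[z_v\le1]&\text{if $v$ is a root},\\
\one[z_v=\min(z_{v'},1)]&\text{if $v$ has the predecessor $v'$ in a tree},\\
\one[z_v=0]&\text{if $v$ lies in no tree}.
\end{cases}
\]
Within each chain component these multiply to a Markov kernel, as we see by summing from the leaves towards the roots. In the resulting distribution the roots are independent fair bits, and each vertex of a tree equals its root. For $r\ne X_j$, let $R(r)$ be a breadth-first tree of all vertices that can be reached from $r$ by paths avoiding $X_j$.

(a) If $r\in S_j\cap D_j$, then $R(r)$ contains $Y_j$ and some $X_i$ with $i\ne j$. With this single tree, $X_j=0$ and $Y_j=X_i$ is a fair bit, contradicting (\ref{pair}). Hence $S_j\cap D_j=\emptyset$. It follows that a shortest path from a vertex of $S_j$ to $\{X_1,\dots,X_n\}$ ends in $X_j$. It avoids every other $X_k$, so $S_j\subseteq D_k$.

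(b) Suppose that $r\in S_j\setminus T$ and $d\in D_j\setminus T$. As the first tree take $R(r)$. It contains $Y_j$, and also the vertex $u$ preceding $X_j$ on a path from $r$ to $X_j$. It misses $D_j$, because $r\notin D_j$. As the second tree take a path inside $D_j$ from $d$ to some $X_i$, $i\neq j$. Replace the potential of $X_j$ by
\[
\frac{\one[x_j\le1]\;2^{x_jz_u}\;2^{x_jx_i}}{1+2^{z_u+x_i}},
\]
which sums to one over $x_j$. The factors of the numerator are potentials of $K_T$, since $u$ and $X_i$ are parents or neighbours of $X_j$. As neither root lies in $T$, the other potentials of $K_T$ determine $z_u$ and $x_i$ as functions of $z_{\pa(T)}$. So the denominator can be replaced by a function of $z_{\pa(T)}$, and the distribution still factorizes. Now $Y_j$ and $X_i$ are independent fair bits and $u$ has the same value as $Y_j$. Therefore
\[
P(X_j=0,\,Y_j=s,\,X_i=t)=\frac14\cdot\frac1{1+2^{s+t}},\qquad s,t\in\{0,1\}.
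\]
This matrix has rank two, because $\frac12\cdot\frac15\neq\frac13\cdot\frac13$. This contradicts (\ref{pair}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $P$ be strictly positive and factorize according to $G$.

\emph{Private influences.} Fix $j$. By Lemma \ref{sets}(b), one of the disjoint sets $S_j,D_j$ lies in $T$. Call it $C$. No vertex of $T$ has a child in $A$, since a path would lead back from that child. Hence, in the factorization of the marginal on $A$, a potential that involves some $c\in C$ involves otherwise only parents and neighbours of $c$. By (\ref{boundary}) these lie in $C\cup\{X_j\}$. Thus $P(z_A)=f(z_C,x_j)\,g(z_{A\setminus C})$, and so
\[
S_j\ci D_j\mid X_j .
\]
For every $k\ne j$ the set $D_j$ contains $X_k$ and, by Lemma \ref{sets}(a), also $S_k$. Writing $s_j$ for a state of $S_j$, the chain rule gives
\begin{equation}\label{private}
P(s_1,\dots,s_n\mid x)=\prod_{j=1}^nP(s_j\mid x,s_1,\dots,s_{j-1})=\prod_{j=1}^nP(s_j\mid x_j).
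\end{equation}

\emph{The common influence.} For every chain component $\tau$ outside $A$ and every state $p$ of $\pa(\tau)$, draw $W_{\tau,p}$ from $K_\tau(\cdot\mid p)$. Make these draws independent of each other and of the variables in $A$, and let $W$ be their collection. It has finitely many states. We obtain a sample of $P$ by drawing $z_A$ from its marginal and then setting $z_\tau=W_{\tau,z_{\pa(\tau)}}$ for the remaining components in order.

If such a component $\tau$ meets $B_j$, then (\ref{boundary}) gives $\tau\subseteq B_j$ and $\pa(\tau)\subseteq B_j\cup\{X_j\}$. By induction along the order, every variable in $B_j$ is a function of $X_j$, $S_j$ and $W$. In particular $Y_j=F_j(X_j,S_j,W)$ for some function $F_j$. Using (\ref{private}) and the independence of $W$ from $A$, we get
\[
P(x,y)=P(x)\sum_wP(w)\prod_{j=1}^n\Big(\sum_{s_j}P(s_j\mid x_j)\,\one[y_j=F_j(x_j,s_j,w)]\Big).
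\]
The $j$th bracket is a Markov kernel from $(x_j,w)$ to $y_j$. Hence the marginal of $P$ has the form (\ref{CII}) and belongs to $\M_{CII}$.
\end{proof}

\end{document}
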